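\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{cond}{Condition}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gmax}{\bar{g}}
\newcommand{\avg}[1]{\langle #1\rangle_N}
\newcommand{\lip}[1]{\|#1\|_{\mathrm{L}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Root-$N$ feedback identification of analytic conductance-based
models from dithered recordings with calibrated voltage noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper estimates the capacitance, maximal conductances and reversal
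potentials of a discrete-time neuron model from one bounded closed-loop
record. The record may contain white voltage measurement noise of any
bounded amplitude, channel noise, and an arbitrary bounded exogenous
current disturbance. We assume that the channel kinetics are known,
analytic and distinguishable, that the law of the measurement noise is
known or calibrated, and that a recorded random dither, however small, is
added to the applied current. We construct an estimator with error of the
optimal order $N^{-1/2}$, apart from an unavoidable shift of the leak
reversal potential by the mean disturbance. Neither contraction nor
persistency of excitation is assumed. The proof shows that a weighting of
the data reproduces, exactly in expectation, an ideal voltage-clamp
experiment. For Hodgkin--Huxley kinetics the weights are explicit and also
admit Gaussian measurement noise. Under a condition on the complex poles of
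the kinetics, met by the Hodgkin--Huxley and Connor--Stevens models at
small sampling periods, we obtain consistency, without a rate, when the
law of the bounded measurement noise is unknown.
\end{abstract}

\noindent\emph{Key words:} Nonlinear system identification; Closed-loop
identification; Errors-in-variables; Randomized inputs; Neuronal models.

\section{Introduction}

Biophysical neuron models are usually fitted to a record of the current
injected into a cell and of its membrane voltage. When the ion channel
kinetics are taken from a library, the remaining parameters can be found by
linear regression \cite{huys06}. Burghi, Schoukens and Sepulchre \cite{bss}
proved that this procedure is strongly consistent under output feedback.
Their theorem assumes that the voltage is measured exactly, that the only
disturbance is a white current, that the closed loop is contracting, that
the regressors are persistently exciting, and that the predictor starts
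from the true gating variables. It gives no rate.

Our aim is to dispense with these five assumptions and to attain the rate
$N^{-1/2}$. The two assumptions on the noise are the main obstacle. A
measurement error enters every regressor through the nonlinear channel
dynamics, and the feedback injects it back into the cell. Even for a
passive membrane, a signal-to-noise ratio of $30$~dB can bias the least
squares conductance by two thirds of its value (Example~\ref{ex:bias}).
Moreover, synaptic currents are colored, and the random opening of ion
channels perturbs the hidden gating states themselves \cite{goldwyn}.

Other works have addressed parts of this problem. The adaptive observers of
\cite{bs} need no high-gain feedback, and converge exponentially on
noise-free, persistently exciting data. For the FitzHugh--Nagumo model,
\cite{np} bounds the asymptotic error by a multiple of the noise amplitude,
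again under persistent excitation. Particle methods \cite{ds,huys09} handle
noisy hidden states, but need a probabilistic model of every noise source.
Outside neuroscience, Musavi et al.\ \cite{musavi} showed that a random
perturbation of the input suffices to excite a system with analytic
regressors. They obtain the rate $N^{-1/2}$ when the whole state is
measured exactly and the disturbances are independent. Dedecker, Samson and
Taupin \cite{dst} obtain that rate under measurement noise of known law,
for stationary, weakly dependent, scalar autoregressions of first order. To
our knowledge, no existing consistency result covers hidden channel
dynamics driven by an imperfectly measured voltage together with a
disturbance of unknown structure.

Our starting point is that the applied current acts on the next voltage
sample additively. A small dither therefore moves that sample independently
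of everything hidden in the cell. The channel dynamics depend on the sample
only through finitely many analytic functions, and small movements
determine the values of these functions at any other voltage. This
extrapolation can be written as a bounded weight, computed from the dither
and the \emph{noisy} voltage. A product of such weights imposes a whole
voltage protocol in expectation. In this sense the voltage-clamp experiment
of Hodgkin and Huxley \cite{hh} can be carried out on the data after the
recording, whatever the feedback gain was. Finitely many protocols then
separate the channels and eliminate their unknown state.

The construction draws on established ideas. Randomized inputs are known to
cope with arbitrary noise in linear regression \cite{granichin}. Products
of weights are used to emulate interventions in causal inference
\cite{robins}, and weights have been corrected for measurement error in
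\cite{mls}, in the tradition of \cite{stefanski}. The solvability of
convolution equations with analytic data goes back to Ehrenpreis
\cite{ehrenpreis}.

In exchange for the five assumptions above, we need analytic kinetics, a
recorded dither, and a known bound on the signals. The channels in the
library must be distinguishable, as they must be for any method. The
measurement noise must be white, and the rate requires its law to be known
or calibrated. Our estimator differs from that of \cite{bss}, whose theorem
also covers undithered experiments and $C^1$ kinetics.

Section~\ref{sec:prelim} collects two analytical tools.
Section~\ref{sec:models} describes the models and constructs the virtual
voltage clamp. Section~\ref{sec:id} proves the main result,
Theorem~\ref{thm:main}, treats unknown noise laws, and gives lower bounds.
Section~\ref{sec:examples} checks the hypotheses for the two channel
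libraries studied in \cite{bss}.

\section{Preliminaries}
\label{sec:prelim}

We will need a concentration bound and a deconvolution result.

For a sequence $X_k$ we write $\avg{X_k}=\frac1N\sum_{k=0}^{N-1}X_k$. The
Euclidean norm is $\|\cdot\|$, and $\one$ is a column of ones. For a
function $q$, the norm $\lip{q}$ is the sum of its supremum norm and its
Lipschitz constant. The Laplace transform of a measure $\mu$ is
$\tilde\mu(t)=\int e^{tn}\mu(dn)$, and $W$ is the Wasserstein distance of
order one. The letter $K$ stands for a finite constant that may change from
line to line.

\subsection{Averages of dependent variables}

\begin{lem}
\label{lem:avg}
Let $(\G_k)$ be a filtration and $L\ge1$ an integer. Let $X_k$ be real and
$\G_{k+L}$-measurable, with $E[X_k\mid\G_k]=0$. If $|X_k|\le K$, then for
all $N\ge1$ and $\delta\in(0,1)$,
\[
 |\avg{X_k}|\le K\sqrt{2L\log(2L/\delta)/N}
\]
with probability at least $1-\delta$. If instead $\sup_kE|X_k|^r<\infty$
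for some $r\ge2$, then $E|\avg{X_k}|^r=O(N^{-r/2})$.
\end{lem}
\begin{proof}
Each residue class of $k$ modulo $L$ gives a martingale difference
sequence. Apply to each class the Azuma--Hoeffding inequality \cite{azuma}
at level $\delta/L$, or Burkholder's inequality \cite{hall}. The sizes
$N_i$ of the classes satisfy $\sum_i\sqrt{N_i}\le\sqrt{LN}$.
\end{proof}

\subsection{Deconvolution of analytic functions}

The next lemma says that an analytic function of a bounded quantity can be
estimated without bias from a single observation in bounded noise. It is a
local form, with a norm bound, of a classical fact about convolution
equations \cite{ehrenpreis}. We prove the version we use.

\begin{lem}
\label{lem:deconv}
Let $\mu$ be a compactly supported probability measure on $\R$, let $R>0$,
and let $\Omega\subset\mathbb C$ be an open neighborhood of $[-R,R]$. There
is a real-linear map $S$ that assigns to each bounded holomorphic function
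$h$ on $\Omega$, real on $[-R,R]$, a function $Sh:\R\to\R$ such that
\[
 \lip{Sh}\le K\sup_\Omega|h|,\qquad
 \int (Sh)(\xi+n)\,\mu(dn)=h(\xi)\quad\text{for }|\xi|\le R .
\]
The constant $K$ depends only on $\mu$, $R$ and $\Omega$.
\end{lem}
\begin{proof}
This is proved in Appendix~\ref{app:deconv}.
\end{proof}

The support of $\mu$ may be large compared with $\Omega$, and its Fourier
transform may have zeros.

\section{Conductance-based models under dithered feedback}
\label{sec:models}

We first write conductance-based models in a form that includes channel
noise. We then describe the experiment and construct the virtual clamp.

\subsection{Stochastic conductance-based models}

Let $t_s>0$ be the sampling period, $c>0$ the capacitance, and $b=t_s/c$.
We consider the system
\begin{subequations}
\label{eq:model}
\begin{align}
 v_{k+1}&=v_k+b\Big(u_k+e_k-\sum_{j=0}^J\gmax_j\,C_jx_{j,k}\,(v_k-\nu_j)\Big),
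 \label{eq:v}\\
 x_{k+1}&=M(v_k)x_k+\omega_{k+1},\label{eq:x}\\
 z_k&=v_k+n_k .\label{eq:z}
\end{align}
\end{subequations}
Here $v_k$ is the voltage, $z_k$ its measurement, and $u_k$ the applied
current. The signals $e_k$, $\omega_k$ and $n_k$ are the current
disturbance, the channel noise and the measurement noise. The vector
$x_k\in\R^{n_x}$ stacks the vectors $x_{j,k}$, which list the fractions of
channels of type $j$ in each kinetic state. The row $C_j$ extracts the open
fraction. We write $C=(C_0,\dots,C_J)$ and
$M=\operatorname{diag}(M_0,\dots,M_J)$, where $\one^\top M_j(v)=\one^\top$.
The index $j=0$ is the leak, with $x_{0,k}=M_0=C_0=1$.

The pair $(C,M)$ is the \emph{library}, and is known. Channels that are
absent from the cell have $\gmax_j=0$. As in \cite{bss}, the unknown
parameter vector $\bar\theta$ has entries
\[
 \bar\theta^{(1)}_j=-\gmax_j\nu_j/c,\qquad
 \bar\theta^{(2)}_j=\gmax_j/c\quad(0\le j\le J),\qquad
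 \bar\theta^{(3)}=-1/c .
\]

\begin{exmp}
\label{ex:gates}
In the models of \cite{bss}, the open fraction is a product of gating
variables, such as $m^3h$ or $m^4$. A gate with activation function
$m_\infty$ and time constant $\tau$ has rates $\alpha=m_\infty/\tau$ and
$\beta=(1-m_\infty)/\tau$. Its forward-Euler update multiplies the vector
$(1-m,m)^\top$ by
\[
 P(v)=\begin{bmatrix}1-t_s\alpha(v)&t_s\beta(v)\\
 t_s\alpha(v)&1-t_s\beta(v)\end{bmatrix}.
\]
Take Kronecker products over the gates of channel $j$, counted with
multiplicity:
\[
 x_j=\bigotimes(1-m,m)^\top,\qquad M_j=\bigotimes P,\qquad
 C_j=\bigotimes(0,1).
\]
This standard representation (cf.\ \cite{keener}) gives \eqref{eq:x} with
$\omega_k=0$. Suppose instead that the cell has finitely many channels,
each jumping with transition probabilities $M_j(v_k)$. Then \eqref{eq:x}
holds with a martingale difference sequence $\omega_k$, however few the
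channels are.
\end{exmp}

A \emph{protocol} is a finite, possibly empty, sequence of voltages
$p=(p_1,\dots,p_l)$. We write $|p|=l$ and $M[p]=M(p_l)\cdots M(p_1)$, and
similarly for each block.

\begin{assum}
\label{asp:kin}
The entries of $M$ are real analytic on $\R$. There are a holding potential
$a_0$ and vectors $x_j^0$ such that $M_j(a_0)^k\to x_j^0\one^\top$ as
$k\to\infty$, for every $j$.
\end{assum}

\begin{assum}[Distinguishable channels]
\label{asp:lib}
The $J+1$ functions $p\mapsto C_jM_j[p]x_j^0$ are linearly independent on
the set of all protocols.
\end{assum}

Assumption~\ref{asp:lib} says that a perfect voltage clamp, started from
rest, could tell the channels apart. It concerns the library and not the
experiment. It has the following consequence, by the usual observability
argument for state-affine systems \cite{sontag}.

\begin{lem}
\label{lem:protocols}
Under Assumptions \ref{asp:kin} and \ref{asp:lib}, there are a finite set
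$\mathcal P$ of protocols of length less than $n_x$ and real numbers
$\lambda_{j,p}$ such that, for all $i$ and $j$,
\begin{equation}
\label{eq:lambda}
 \sum_{p\in\mathcal P}\lambda_{j,p}\,C_iM_i[p]=
 \begin{cases}\one^\top,&i=j,\\0,&i\ne j.\end{cases}
\end{equation}
\end{lem}
\begin{proof}
Let $\mathcal O_l$ be the span of the rows $CM[p]$ with $|p|\le l$. Since
$\mathcal O_{l+1}=\mathcal O_0+\sum_a\mathcal O_lM(a)$, these spaces
increase strictly until they become constant. Hence
$\mathcal O=\mathcal O_{n_x-1}$ contains every $CM[p]$. Let $x=(x_j)_j$ be
annihilated by $\mathcal O$. Letting $k\to\infty$ in $CM[p]M(a_0)^kx=0$
gives
\[
 \sum_j(\one^\top x_j)\,C_jM_j[p]x_j^0=0\quad\text{for all }p .
\]
By Assumption~\ref{asp:lib}, $\one^\top x_j=0$ for every $j$. Thus the
functional $x\mapsto\one^\top x_j$ belongs to $\mathcal O$, which is
\eqref{eq:lambda}.
\end{proof}

\subsection{Data-generating system}

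The applied current is $u_k=\bar u_k+d_k$, where $d_k$ is the dither and
$\bar u_k$ is produced by any causal feedback law. The law of \cite{bss},
acting on the measured voltage, is
\begin{equation}
\label{eq:fb}
 \bar u_k=\gamma(r_k-z_k)
\end{equation}
with a bounded reference $r_k$. Open-loop stimulation is also allowed. The
data are $z_k$, $u_k$ and $d_k$.

\begin{assum}
\label{asp:noise}
There is a filtration $(\F_k)$ for which $v_k$, $x_k$, $n_k$, $\bar u_k$
and $d_{k-1}$ are $\F_k$-measurable, and:
\begin{enumerate}
\item[(i)] the whole sequence $(e_k)$ is $\F_0$-measurable;
\item[(ii)] $E[\omega_{k+1}\mid\F_k]=0$;
\item[(iii)] the pair $(d_k,n_{k+1})$ is independent of
$\G_k=\F_k\vee\sigma(\omega_{k+1})$ and has law $\mu_d\otimes\mu$.
\end{enumerate}
Both laws have mean zero. The law $\mu_d$ is known, and its support
contains infinitely many points.
\end{assum}

Part (i) only makes the disturbance exogenous. It may be colored,
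nonstationary or deterministic. The dither may be uniform on an arbitrarily
short interval, and we denote its variance by $\sigma_d^2$. Note that
$\F_k\subset\G_k\subset\F_{k+1}$, and that $x_{k+1}$ is $\G_k$-measurable.

\begin{assum}
\label{asp:bound}
For a known $B$, the quantities $|v_k|$, $\|x_k\|$, $|e_k|$, $|d_k|$ and
$|n_k|$ are at most $B$, and $\one^\top x_{j,k}=1$, for all $j$ and $k$.
The vector $\bar\theta$ lies in a known compact set $\mathcal D$ on which
$\theta^{(3)}<0$.
\end{assum}

It follows that $b$ lies in a known interval $[b_-,b_+]\subset(0,\infty)$,
and \eqref{eq:v} shows that $u_k$ is bounded.

A bounded voltage does not require high gain. Suppose that $\gmax_0>0$,
that all $\gmax_j\ge0$, and that the open fractions lie in $[0,1]$. Use
\eqref{eq:fb} with any $\gamma\ge0$, and let $t_s$ be small enough that
$b(\gamma+\sum_j\gmax_j)\le1$. Then $v_{k+1}$ is a convex combination of
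\begin{equation}
\label{eq:convex}
 v_k,\quad \nu_1,\dots,\nu_J,\quad
 \frac{\gmax_0\nu_0+\gamma(r_k-n_k)+d_k+e_k}{\gmax_0+\gamma}.
\end{equation}
The voltage is therefore bounded, whether or not the neuron spikes.

\subsection{The virtual voltage-clamp experiment}

By \eqref{eq:v},
\begin{equation}
\label{eq:xi}
 v_{k+1}=\xi_k+bd_k,\qquad z_{k+1}-bd_k=\xi_k+n_{k+1},
\end{equation}
where $\xi_k$ is $\F_k$-measurable and $|\xi_k|\le R:=B(1+b_+)$. Since $b$
is unknown, we work with a trial value $b'\in[b_-,b_+]$.

Let $\V$ be the space of functions spanned by $1$, $v$ and the entries of
$M(v)$, and let the column $f$ list a basis of $\V$. Define
\[
 G(\xi,b')=\int f(\xi+b's)f(\xi+b's)^\top\mu_d(ds).
\]
A nonzero analytic function cannot vanish on a bounded infinite set, so $G$
is positive definite. The function $h(s,\xi,b')=G(\xi,b')^{-1}f(\xi+b's)$
satisfies
\begin{equation}
\label{eq:dual}
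 \int h(s,\xi,b')\,f(\xi+b's)^\top\mu_d(ds)=I .
\end{equation}
We cannot evaluate $h$ at $\xi_k$, which is observed only in noise. We
replace it by a vector-valued function $q$ on
$[-B,B]\times[-R-B,R+B]\times[b_-,b_+]$, whose \emph{defect} is
\[
 \Delta(q,\mu)=\sup_{|s|\le B,\ |\xi|\le R,\ b'}
 \Big\|\int q(s,\xi+n,b')\,\mu(dn)-h(s,\xi,b')\Big\| .
\]

\begin{prop}
\label{prop:weights}
Under Assumptions \ref{asp:kin}, \ref{asp:noise} and \ref{asp:bound}, there
is a function $q^*$ with $\lip{q^*}<\infty$ and $\Delta(q^*,\mu)=0$. It is
determined by $M$, $\mu_d$, $\mu$, $B$ and $b_\pm$.
\end{prop}
\begin{proof}
The function $f$ extends holomorphically to a complex neighborhood of $\R$.
By compactness, $[-R,R]$ has a bounded complex neighborhood $\Omega$ such
that $f(\xi+b's)$ is defined and $\det G(\xi,b')\ne0$ for all
$\xi\in\overline\Omega$, $|s|\le B$ and $b'\in[b_-,b_+]$. On this compact
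set, $h$ and its derivatives in $s$ and $b'$ are bounded. Thus
$(s,b')\mapsto h(s,\cdot,b')$ is a bounded Lipschitz map into the bounded
holomorphic functions on $\Omega$. Set $q^*(s,\cdot,b')=Sh(s,\cdot,b')$,
entry by entry, with $S$ from Lemma~\ref{lem:deconv}. Since $S$ is linear
and bounded, $q^*$ is Lipschitz in all three arguments.
\end{proof}

Given $q$ and a target voltage $a$, define a weight and an output by
\[
 w_k(a)=f(a)^\top q(d_k,\,z_{k+1}-b'd_k,\,b'),\qquad
 y_k=\frac{b'u_k-z_{k+1}}{t_s}.
\]
Both can be computed from the data and $b'$. For a protocol $p$ of length
$l$, put
\begin{equation}
\label{eq:Y}
 Y_k(p,a;b')=w_k(p_1)\cdots w_{k+l-1}(p_l)\,w_{k+l}(a)\,y_{k+l+1}
 +\frac{a}{t_s}.
\end{equation}

\begin{prop}[Virtual voltage clamp]
\label{prop:clamp}
Let Assumptions \ref{asp:kin}, \ref{asp:noise} and \ref{asp:bound} hold,
and let $q$ be deterministic with $\lip q\le Q$. Then
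\begin{equation}
\label{eq:clamp}
 E[Y_k(p,a;b)\mid\G_k]=
 \sum_{j=0}^J\big(\bar\theta_j^{(1)}+a\bar\theta_j^{(2)}\big)
 C_jM_j[p]\,x_{j,k+1}-\frac{e_{k+l+1}}{c},
\end{equation}
up to an error of at most $K\Delta(q,\mu)$. The constant $K$ depends only
on $p$, $a$, $Q$, $t_s$, $B$, $\mathcal D$ and the library.
\end{prop}

The sum in \eqref{eq:clamp} is the mean ionic current, divided by $c$, that
would flow if the true voltage were forced through $p_1,\dots,p_l,a$. The
cell need never visit these voltages.

\begin{proof}
Take $b'=b$. Let $\phi(v)=f(v)^\top\kappa$, where $\kappa$ is bounded and
$\G_k$-measurable. By \eqref{eq:xi} and Assumption~\ref{asp:noise}(iii),
\[
 E[w_k(a)\phi(v_{k+1})\mid\G_k]
 =f(a)^\top\iint q(s,\xi_k+n,b)\,f(\xi_k+bs)^\top\mu(dn)\,\mu_d(ds)\,\kappa .
\]
Integrating first in $n$ and then using \eqref{eq:dual}, we obtain
\begin{equation}
\label{eq:step}
 E[w_k(a)\phi(v_{k+1})\mid\G_k]=\phi(a),
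\end{equation}
up to an error of at most $K\|\kappa\|\Delta(q,\mu)$. Next,
\eqref{eq:model} gives
\begin{equation}
\label{eq:y}
 y_k=\ell(v_k)x_k-\frac{v_k}{t_s}-\frac{e_k}{c}-\frac{n_{k+1}}{t_s},
\end{equation}
where $\ell(v)$ is the row with blocks
$(\bar\theta_j^{(1)}+v\bar\theta_j^{(2)})C_j$.

We now condition backwards in time in \eqref{eq:Y}. The term in $n_{k+l+2}$
has mean zero given $\G_{k+l+1}$, and drops out. The rest of $y_{k+l+1}$ is
affine in $v_{k+l+1}$, with bounded $\G_{k+l}$-measurable coefficients. By
\eqref{eq:step}, conditioning on $\G_{k+l}$ replaces $w_{k+l}(a)y_{k+l+1}$
by
\[
 \ell(a)x_{k+l+1}+\kappa_0,\qquad \kappa_0=-a/t_s-e_{k+l+1}/c .
\]
The variable $\kappa_0$ is $\F_0$-measurable.

Suppose that, for some $1\le i\le l$, we have reached
\[
 w_k(p_1)\cdots w_{k+i-1}(p_i)\,(\ell_i\,x_{k+i+1}+\kappa_0)
\]
with a deterministic row $\ell_i$. The weights are $\F_{k+i}$-measurable.
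By Assumption~\ref{asp:noise}(ii), conditioning on $\F_{k+i}$ turns the
last factor into $\ell_iM(v_{k+i})x_{k+i}+\kappa_0$. As a function of
$v_{k+i}$ this belongs to $\V$, and its coefficients are bounded and
$\G_{k+i-1}$-measurable. By \eqref{eq:step}, conditioning on $\G_{k+i-1}$
removes the last weight and leaves the factor
$\ell_iM(p_i)x_{k+i}+\kappa_0$.

After $l$ such steps we arrive at $\ell(a)M[p]x_{k+1}+\kappa_0$. Adding
$a/t_s$ gives \eqref{eq:clamp}. Each of the $l+1$ errors is at most
$K\Delta(q,\mu)$, and is multiplied only by bounded weights.
\end{proof}

\section{Identification of neuronal models with the virtual clamp}
\label{sec:id}

We now combine the protocols of Lemma~\ref{lem:protocols} into an
estimator. Section~\ref{sec:known} treats a known measurement noise law,
Section~\ref{sec:unknown} an unknown one, and Section~\ref{sec:limits}
shows what cannot be improved.

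\subsection{Identification with a known noise law}
\label{sec:known}

Let $\hat b_N$ be the projection of $\avg{d_kz_{k+1}}/\sigma_d^2$ onto
$[b_-,b_+]$, and let
\[
 \Gamma_{j,k}(a;b')=\sum_{p\in\mathcal P}\lambda_{j,p}\,Y_k(p,a;b').
\]
The estimate $\hat\theta_N$ has entries
\begin{equation}
\label{eq:est}
 \hat\theta^{(1)}_{j,N}=\avg{\Gamma_{j,k}(0;\hat b_N)},\qquad
 \hat\theta^{(2)}_{j,N}=\avg{\Gamma_{j,k}(1;\hat b_N)}
   -\hat\theta^{(1)}_{j,N},\qquad
 \hat\theta^{(3)}_N=-\hat b_N/t_s .
\end{equation}
It uses the data up to time $N+n_x$, and involves no estimate of the
channel state.

A constant disturbance has exactly the effect of a change in $\nu_0$. We
therefore compare $\hat\theta_N$ with the vector $\bar\theta_N$ obtained
from $\bar\theta$ by replacing the single entry $\bar\theta^{(1)}_0$ with
$\bar\theta^{(1)}_0-\avg{e_k}/c$. Our main result is the following.

\begin{thm}
\label{thm:main}
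Let Assumptions \ref{asp:kin}--\ref{asp:bound} hold, and compute
\eqref{eq:est} from a deterministic $q$ with $\lip q\le Q$. There is a
constant $K$, depending only on $Q$, $t_s$, $\mu_d$, $B$, $\mathcal D$ and
the library, such that for all $N\ge1$ and $\delta\in(0,1)$,
\begin{equation}
\label{eq:main}
 \|\hat\theta_N-\bar\theta_N\|\le
 K\sqrt{\frac{\log(2/\delta)}{N}}+K\Delta(q,\mu)
\end{equation}
with probability at least $1-\delta$.

If $\mu$ is known and $q=q^*$, the last term vanishes. In that case
$\|\hat\theta_N-\bar\theta_N\|=O(\sqrt{\log N/N})$ w.p.\,1, and
$\hat\theta_N\to\bar\theta$ w.p.\,1 provided that $\avg{e_k}\to0$ w.p.\,1.
\end{thm}

\begin{proof}
By \eqref{eq:xi}, $E[d_kz_{k+1}\mid\G_k]=b\sigma_d^2$. Projection onto
$[b_-,b_+]$ does not increase the distance to $b$, so Lemma~\ref{lem:avg}
gives
\begin{equation}
\label{eq:bhat}
 |\hat b_N-b|\le K\sqrt{\log(2/\delta)/N}
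\end{equation}
with probability at least $1-\delta/2$.

Fix $j$ and $a\in\{0,1\}$. We combine \eqref{eq:clamp} and
\eqref{eq:lambda} with $\one^\top x_{j,k+1}=1$. The channel state cancels,
and
\[
 E[\Gamma_{j,k}(a;b)\mid\G_k]=\bar\theta_j^{(1)}+a\bar\theta_j^{(2)}
 -\frac1c\sum_{p\in\mathcal P}\lambda_{j,p}\,e_{k+|p|+1},
\]
up to an error $K\Delta(q,\mu)$. Each average $\avg{e_{k+|p|+1}}$ differs
from $\avg{e_k}$ by at most $2Bn_x/N$. The case $i=0$ of \eqref{eq:lambda}
says that $\sum_p\lambda_{j,p}$ equals $1$ for $j=0$, and $0$ otherwise.
Hence
\begin{equation}
\label{eq:mean}
 \Big|\avg{E[\Gamma_{j,k}(a;b)\mid\G_k]}
 -\bar\theta^{(1)}_{j,N}-a\bar\theta^{(2)}_{j,N}\Big|
 \le \frac KN+K\Delta(q,\mu).
\end{equation}

The variable $\Gamma_{j,k}(a;b)$ is bounded and $\G_{k+n_x+1}$-measurable.
By Lemma~\ref{lem:avg} and a union bound over $j$ and $a$,
\begin{equation}
\label{eq:fluct}
 \Big|\avg{\Gamma_{j,k}(a;b)-E[\Gamma_{j,k}(a;b)\mid\G_k]}\Big|
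 \le K\sqrt{\log(2/\delta)/N}
\end{equation}
for all $j$ and $a$, with probability at least $1-\delta/2$.

Finally, every factor in \eqref{eq:Y} is bounded and Lipschitz in $b'$,
uniformly in $k$. Replacing $b$ by $\hat b_N$ therefore changes
$\avg{\Gamma_{j,k}(a;b)}$ by at most $K|\hat b_N-b|$. Together with
\eqref{eq:bhat}--\eqref{eq:fluct}, this proves \eqref{eq:main}. The almost
sure statements follow from the Borel--Cantelli lemma with $\delta=N^{-2}$.
\end{proof}

Within the bounds of Assumption~\ref{asp:bound}, the constant is the same
for every feedback law, disturbance, initial state and number of channels.
With $q=q^*$, the rate passes to $c$, to every $\gmax_j$, and to every
$\nu_j$ with $j\ge1$ and $\gmax_j\ne0$, whatever the mean of the
disturbance. If the $e_k$ are independent with mean zero, as in \cite{bss},
then Lemma~\ref{lem:avg} shows that \eqref{eq:main} also holds with
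$\bar\theta$ in place of $\bar\theta_N$.

\subsubsection{Explicit weights and unbounded noise}

An \emph{exponential polynomial} is a finite real combination of functions
$v^ie^{tv}$, with integer $i\ge0$ and real $t$. Many published rate
functions are ratios of exponential polynomials. In that case the weights
have a closed form, and the measurement noise may be Gaussian.

\begin{prop}
\label{prop:explicit}
Suppose that the entries of $M$ are ratios of exponential polynomials. Let
Assumptions \ref{asp:kin}--\ref{asp:bound} hold, with the bound on $n_k$
replaced by the requirement that $\tilde\mu(t)<\infty$ for all real $t$.
There is an explicit $q$, depending on $\mu$ only through finitely many
values of $\tilde\mu$ and its derivatives, for which
\[
 E\|\hat\theta_N-\bar\theta_N\|^r=O(N^{-r/2})\quad\text{for every }r\ge2 .
\]
In particular, $\hat\theta_N-\bar\theta_N\to0$ w.p.\,1.
\end{prop}
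\begin{proof}
The weights are constructed in Appendix~\ref{app:explicit}.
\end{proof}

The true voltage must still be bounded. With unbounded measurement noise,
this calls for open-loop stimulation or a saturating amplifier.

\subsection{Identification with an unknown noise law}
\label{sec:unknown}

Given a probability measure $\hat\mu$ on $[-B,B]$ and $\epsilon>0$, let
$q[\hat\mu,\epsilon]$ be a measurably chosen minimizer of the convex
functional $\Delta(q,\hat\mu)+\epsilon\lip q$. A minimizer exists by the
Arzel\`a--Ascoli theorem. If $W(\hat\mu,\mu)\le\epsilon$, then
$|\Delta(q,\hat\mu)-\Delta(q,\mu)|\le\epsilon\lip q$ for all $q$. The
minimum is then at most $2\epsilon\lip{q^*}$, and so
\begin{equation}
\label{eq:plug}
 \lip{q[\hat\mu,\epsilon]}\le2\lip{q^*},\qquad
 \Delta(q[\hat\mu,\epsilon],\mu)\le2\epsilon\lip{q^*}.
\end{equation}

The estimate $\hat\mu$ may come from a calibration record. It may also come
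from the experiment itself, because a nonlinearity can reveal the law of an
error in its argument. For static regression this phenomenon is studied in
\cite{schennach}. We use the following sufficient condition, in which
$\chi_k$ stacks the vectors $\bar\theta_j^{(2)}x_{j,k+1}$.

\begin{cond}
\label{cond:pole}
The matrix $M$ extends meromorphically, with finitely many poles, to an
open horizontal strip containing $\R$. One pole $\zeta$ is simple, and no
other pole has the same imaginary part. The residue $A$ of the row $CM$ at
$\zeta$ satisfies $\liminf_N|A\avg{\chi_k}|>0$ w.p.\,1.
\end{cond}

Example~\ref{ex:pole} verifies this condition for two standard libraries.

\begin{thm}
\label{thm:unknown}
Let Assumptions \ref{asp:kin}--\ref{asp:bound} hold, with $\mu$ unknown.
\begin{enumerate}
\item[(a)] Let $\hat\mu$ be the empirical law of $N$ independent samples
from $\mu$, independent of the experiment. For $\delta\in(0,1)$, take
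$q=q[\hat\mu,\epsilon]$ with $\epsilon=B\sqrt{2\log(2/\delta)/N}$. Then
$\|\hat\theta_N-\bar\theta_N\|\le K\sqrt{\log(2/\delta)/N}$ with
probability at least $1-2\delta$. The constant may depend on $\mu$, but not
on $N$ or $\delta$.
\item[(b)] Under Condition~\ref{cond:pole}, $q$ can be chosen from the data
alone, with no calibration, so that $\hat\theta_N-\bar\theta_N\to0$
w.p.\,1.
\end{enumerate}
\end{thm}
\begin{proof}
The distance $W(\hat\mu,\mu)$ is at most $2B$ times the uniform distance
between the two distribution functions. The latter exceeds
$\sqrt{\log(2/\delta)/(2N)}$ with probability at most $\delta$
\cite{massart}. Part (a) follows from \eqref{eq:plug} and
Theorem~\ref{thm:main}, applied conditionally on the calibration record.
Part (b) is proved in Appendix~\ref{app:blind}.
\end{proof}

\subsection{Limits of identification}
\label{sec:limits}

The next result concerns systems with $n_k=0$, $\omega_k=0$,
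$x_{j,0}=x_j^0$ and a fixed $v_0$, under the feedback \eqref{eq:fb} with
$\gamma\ge0$ and a fixed deterministic reference. We suppose that
Assumption~\ref{asp:kin} holds, that the entries of $C$ and $M(v)$ lie in
$[0,1]$, that all $\gmax_j>0$, and that $b(\gamma+\sum_j\gmax_j)<1$. By
\eqref{eq:convex}, uniformly bounded inputs then give
Assumption~\ref{asp:bound}, with one value of $B$, for all parameters near
$\bar\theta$.

\begin{prop}
\label{prop:limits}
For these systems, the following statements hold.
\begin{enumerate}
\item[(a)] If Assumption~\ref{asp:lib} fails, two different parameter
vectors generate the same data from the same disturbance and dither.
\item[(b)] If $d_k=0$, two different values of $\bar\theta_0^{(2)}$, with
suitable bounded deterministic disturbances, generate the same data.
\item[(c)] There are a law of bounded, i.i.d., zero-mean disturbances and
an $\epsilon_0>0$ with the following property. For every $N$ there are two
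parameter vectors, at one of which any given estimator of
$\bar\theta_0^{(2)}$ from the data up to time $N$ has error at least
$\epsilon_0N^{-1/2}$ with probability at least $1/4$.
\end{enumerate}
\end{prop}
\begin{proof}
The three pairs of systems are given in Appendix~\ref{app:limits}.
\end{proof}

Thus distinguishability is necessary, the dither cannot simply be omitted
from Theorem~\ref{thm:main}, and the order $N^{-1/2}$ is optimal.

\section{Examples}
\label{sec:examples}

We first compute the bias of least squares in the simplest case. We then
check our hypotheses for the libraries of \cite{bss}.

\begin{exmp}
\label{ex:bias}
Consider a passive membrane, with $J=0$, $\nu_0=0$, $r_k=0$ and i.i.d.\
zero-mean $e_k$. Put $\varrho=1-b\gmax_0$ and suppose that
$|\varrho-b\gamma|<1$. Under \eqref{eq:fb},
\[
 z_{k+1}=(\varrho-b\gamma)z_k+bd_k+(be_k+n_{k+1}-\varrho n_k).
\]
Applied to the measured voltage, the method of \cite{bss} regresses
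$(z_k-z_{k+1})/t_s$ on $1$, $z_k$ and $u_k$. Let $\sigma_n^2$ be the
variance of $n_k$, and $\sigma_z^2$ the stationary variance of $z_k$. The
last bracket above has covariance $-\varrho\sigma_n^2$ with $z_k$, and
$d_k$ is independent of both. The unconstrained least squares estimates of
$b$ and $\varrho$ therefore tend to $b$ and
$\varrho(1-\sigma_n^2/\sigma_z^2)$. The estimate of $\gmax_0$ tends to
\[
 \gmax_0+\Big(\frac{c}{t_s}-\gmax_0\Big)\frac{\sigma_n^2}{\sigma_z^2}.
\]
Take $c=1$, $t_s=0.005$ and $\gmax_0=0.3$, as in \cite{bss}, and
$\sigma_n^2/\sigma_z^2=10^{-3}$. The limit is then about $0.5$, whereas
\eqref{eq:est} with $q=q^*$ is consistent.
\end{exmp}

\begin{exmp}
\label{ex:libraries}
The Hodgkin--Huxley (HH) library has open fractions $m_1^3h_1$ and $m_2^4$.
The Connor--Stevens (CS) library of \cite{bss} has two more, $m_3^3h_3$ and
$m_4^2$. Their rates, listed in Appendix~\ref{app:kinetics}, are analytic
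on $\R$. Suppose that $t_s(\alpha+\beta)<2$ for every gate at some
potential $a_0$. The eigenvalues of $P$ are $1$ and $1-t_s(\alpha+\beta)$,
so Assumption~\ref{asp:kin} holds.

Let $o_j(a)$ be the steady-state open fraction of channel $j$ at voltage
$a$. Along longer and longer constant protocols at a level $a$ near $a_0$,
we have $C_jM_j[p]x_j^0\to o_j(a)$. If Assumption~\ref{asp:lib} failed, the
$o_j$ would be linearly dependent near $a_0$, and hence on $\R$ by
analyticity. However, for the CS library,
\[
 \lim_{a\to-\infty}\frac{\log o_j(a)}{a}
 =0,\ \frac7{15},\ \frac9{20},\ \frac1{31.84},\ \frac3{10}
 \qquad(j=0,\dots,4),
\]
and the HH library gives the first three of these values. The limits are
distinct, so Assumption~\ref{asp:lib} holds. Theorem~\ref{thm:main} thus
applies to both libraries. The HH rates are ratios of exponential
polynomials, so Proposition~\ref{prop:explicit} applies to that library as
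well.
\end{exmp}

\begin{exmp}
\label{ex:pole}
Take either library, and let Assumptions \ref{asp:noise} and
\ref{asp:bound} hold. Suppose that the sodium conductance $\gmax_1$ is
positive and that the fractions in $x_{1,k}$ are nonnegative. We show that
Condition~\ref{cond:pole} holds when $t_s$ is below a threshold depending
only on $B$.

The closing rate of $h_1$ has a simple pole at $\zeta=-35+10\pi\mathrm i$
(HH) or $\zeta=-18+10\pi\mathrm i$ (CS), with residue $\kappa_1=10$ or
$38$. The only other singularities of the rates in the strip
$|\im v|<14\pi$ are the pole $\bar\zeta$ and, for CS, the poles
$-50\pm20\pi\mathrm i/3$. Hence only the sodium block of $A$ is nonzero,
and it equals
\[
 \big(t_s\alpha_{m_1}(\zeta),\,1-t_s\beta_{m_1}(\zeta)\big)^{\otimes3}
 \otimes(0,\,-\kappa_1t_s)=-\kappa_1t_s\big(C_1+O(t_s)\big).
\]
It suffices to bound $\liminf_NC_1\avg{x_{1,k}}$ below by a positive number
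independent of $t_s$.

The sodium rates are positive and continuous on $[-B,B]$. For small $t_s$
and $|v|\le B$, the matrix $M_1(v)$ is therefore stochastic. Each change of
exactly one gate has probability at least $k_1t_s$, and each state is left
with probability at most $k_2t_s$, where $0<k_1\le k_2$ depend only on $B$.
Averaging \eqref{eq:x} and applying Lemma~\ref{lem:avg} to the bounded
sequence $\omega_{k+1}$ gives $\avg{(M_1(v_k)-I)x_{1,k}}\to0$ w.p.\,1. For
two states $i$ and $i'$ that differ in one gate, row $i$ of this relation
yields
\[
 k_1\avg{x_{1,k}^{i'}}\le k_2\avg{x_{1,k}^{i}}+o(1).
\]
For each $N$, one of the $16$ states has average occupancy at least $1/16$,
and it differs from the open state in at most four gates. Thus
$\liminf_NC_1\avg{x_{1,k}}\ge(k_1/k_2)^4/16$, as required.
\end{exmp}

\section{Conclusion}

We have shown that a dithered recording contains, in expectation, the
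outcome of every ideal voltage-clamp protocol. For a known library of
analytic and distinguishable channels, this gives parameter estimates of
optimal order from one bounded trajectory. The result allows channel noise,
an arbitrary bounded exogenous current, and white measurement noise of
known or calibrated law. The feedback only has to keep the signals bounded.

The optimality concerns the dependence on $N$. The constant in
\eqref{eq:main} can be very large when the dither is weak or the library is
large, since the weights then extrapolate far. We have neither optimized it
nor tested the estimator numerically. We also leave open a rate in
Theorem~\ref{thm:unknown}(b), and the cases of colored measurement noise
and unknown kinetics.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:deconv}}
\label{app:deconv}

Let $[n_-,n_+]$ be the convex hull of the support of $\mu$. Let
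$\mathcal H$ be the complex Sobolev space $H^2$ on $[-R+n_-,R+n_+]$, which
embeds continuously in $C^1$. For a finite complex combination $\rho$ of
point masses in $[-R,R]$, define $\Lambda_\rho\in\mathcal H^*$ by
\[
 \Lambda_\rho(q)=\iint q(\xi+n)\,\mu(dn)\,\rho(d\xi).
\]
We will prove that, with $K$ independent of $h$ and $\rho$,
\begin{equation}
\label{eq:apriori}
 \Big|\int h\,d\rho\Big|\le K\,\|\Lambda_\rho\|\,\sup_\Omega|h| .
\end{equation}

This suffices. By \eqref{eq:apriori}, $\Lambda_\rho\mapsto\int h\,d\rho$ is
a well-defined bounded functional on a subspace of the Hilbert space
$\mathcal H^*$. Extend it by continuity to the closure, and by zero to the
orthogonal complement. It is represented by some $q\in\mathcal H$ that
depends linearly on $h$ and has norm at most $K\sup_\Omega|h|$. Taking a
unit mass at $\xi$ for $\rho$ gives $\int q(\xi+n)\mu(dn)=h(\xi)$. Let $Sh$
be the real part of $q$, extended continuously to $\R$ by constants.

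\emph{Step 1: a bound on $\tilde\rho$.} Put
$H(t)=\max(n_-\re t,\,n_+\re t)$ and $U(t)=H(t)-\log|\tilde\mu(t)|$. Then
$U\ge0$ on $\mathbb C$. Applying $\Lambda_\rho$ to the function
$v\mapsto e^{tv}$ gives
\[
 |\tilde\rho(t)\tilde\mu(t)|\le
 K\|\Lambda_\rho\|(1+|t|)^2e^{R|\re t|+H(t)} .
\]
If $\Lambda_\rho=0$, then $\tilde\rho=0$, so $\rho=0$ and there is nothing
to prove. Otherwise we normalize $\|\Lambda_\rho\|=1$, and obtain
\begin{equation}
\label{eq:logrho}
 \log|\tilde\rho(t)|\le K+2\log(1+|t|)+R|\re t|+U(t).
\end{equation}

\emph{Step 2: $U$ is small on average.} The points $n_\pm$ belong to the
support of the positive measure $\mu$. Hence $U(s)=o(|s|)$ as
$s\to\pm\infty$ along the real axis. For real $s\ne0$, let $O_s$ be the
open disc with center $s$ and radius $|s|$. On $O_s$, the function $H$ is
harmonic and $\log|\tilde\mu|$ is subharmonic. The area mean of $U$ over
$O_s$ is therefore at most $U(s)$.

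Fix a unit complex number $\vartheta$ with $\re\vartheta\ne0$. For $r>0$,
let $D_r$ be the closed disc with center $r\vartheta$ and radius
$r|\re\vartheta|/2$. As $s\to\pm\infty$, the discs $O_s$ increase to the
open right and left half-planes. Thus $D_1\subset O_{s_0}$ for some $s_0$,
and $D_r\subset O_{rs_0}$ for all $r$. Since $U\ge0$, the mean of $U$ over
$D_r$ is at most $(2s_0/\re\vartheta)^2U(rs_0)$. This bound is continuous
in $r\ge0$ and is $o(r)$.

The function $\log|\tilde\rho|$ is subharmonic, and the mean of $|\re t|$
over $D_r$ is $r|\re\vartheta|$. Averaging \eqref{eq:logrho} over $D_r$
shows that, for every $\epsilon>0$,
\begin{equation}
\label{eq:ray}
 |\tilde\rho(r\vartheta)|\le K_{\vartheta,\epsilon}\,
 e^{(R+\epsilon)r|\re\vartheta|}\qquad(r>0),
\end{equation}
with a constant independent of $\rho$.

\emph{Step 3: Cauchy's formula.} Choose $\epsilon>0$ so small that $\Omega$
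contains the closed rhombus with vertices $\pm(R+2\epsilon)$ and
$\pm2\epsilon\mathrm i$. For each of its four sides there is a unit
$\vartheta$, with $\re\vartheta\ne0$, such that
$\re(\vartheta\zeta)=(R+2\epsilon)|\re\vartheta|$ for all $\zeta$ on that
side. For such $\zeta$ and for $\xi\in[-R,R]$,
\[
 \frac1{\zeta-\xi}=\vartheta\int_0^\infty e^{-r\vartheta(\zeta-\xi)}\,dr .
\]
By \eqref{eq:ray},
\[
 \Big|\int\frac{\rho(d\xi)}{\zeta-\xi}\Big|
 \le\int_0^\infty e^{-(R+2\epsilon)r|\re\vartheta|}\,
 |\tilde\rho(r\vartheta)|\,dr\le K
\]
on the whole boundary of the rhombus. Cauchy's formula for $h$ on this
boundary gives \eqref{eq:apriori}. \qed

\subsection{Proof of Proposition \ref{prop:explicit}}
\label{app:explicit}

Choose a nonzero exponential polynomial $D$ such that the entries of $Df$
are exponential polynomials. Write $Df=F\Psi$, where $F$ is a constant
matrix and $\Psi$ is a column of distinct functions $v^ie^{tv}$ whose span
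is closed under differentiation. Then $\Psi'=\Lambda\Psi$ for a constant
matrix $\Lambda$, and $\Psi(\xi+s)=e^{\xi\Lambda}\Psi(s)$. The entries of
$Df$ are linearly independent, so $F$ has full row rank. The matrix
$\Sigma(b')=\int\Psi(b's)\Psi(b's)^\top\mu_d(ds)$ is positive definite, for
the same reason as $G$. We replace $h$ by
\[
 h(s,\xi,b')=D(\xi+b's)\,(FF^\top)^{-1}F\,e^{-\xi\Lambda^\top}
 \Sigma(b')^{-1}\Psi(b's).
\]
Since $D(\xi+b's)f(\xi+b's)^\top=\Psi(b's)^\top e^{\xi\Lambda^\top}F^\top$,
this function satisfies \eqref{eq:dual}. That identity is the only property
of $h$ used in Proposition~\ref{prop:clamp}.

The new $h$ is an exponential polynomial in $\xi$, with fixed exponents and
with coefficients that are smooth in $(s,b')$. Define $q(s,\eta,b')$ for
all real $\eta$ by the substitution
\[
 \xi^ie^{t\xi}\ \longmapsto\
 \frac{\partial^i}{\partial t^i}\,\frac{e^{t\eta}}{\tilde\mu(t)} .
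\]
Differentiating the identity
$\int e^{t(\xi+n)}\mu(dn)/\tilde\mu(t)=e^{t\xi}$ in $t$ shows that
$\Delta(q,\mu)=0$.

Each product of weights and outputs in $\Gamma_{j,k}(a;b')$, and its
derivative in $b'$, is bounded uniformly in $b'$ by
\[
 Z_k=K\exp\Big(K\sum_{i=1}^{n_x+1}|n_{k+i}|\Big).
\]
All moments of $Z_k$ are finite and independent of $k$. The conditioning in
Proposition~\ref{prop:clamp} is therefore valid, and \eqref{eq:mean} holds
with zero defect. By the second part of Lemma~\ref{lem:avg}, the left-hand
sides of \eqref{eq:bhat} and \eqref{eq:fluct} are $O(N^{-1/2})$ in every
$L^r$. Replacing $b$ by $\hat b_N$ costs at most
$K|\hat b_N-b|\avg{Z_k}$, which has the same order by the Cauchy--Schwarz
inequality. Almost sure convergence follows from the case $r=4$ and the
Borel--Cantelli lemma. \qed

\subsection{Proof of Theorem \ref{thm:unknown}(b)}
\label{app:blind}

We build from the data a set of laws that contains $\mu$ and shrinks to it.

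\emph{Step 1: moments.} Let
$T_k(b')=d_{k+1}y_{k+2}/(b'\sigma_d^2)+1/t_s$, with $y_{k+2}$ computed from
$b'$. By \eqref{eq:xi} and \eqref{eq:y},
$E[T_k(b)\mid\G_{k+1}]=\sum_j\bar\theta_j^{(2)}C_jx_{j,k+2}$. Hence
\begin{equation}
\label{eq:T}
 E[T_k(b)\mid\F_{k+1}]=CM(v_{k+1})\chi_k .
\end{equation}
For integers $i,l\ge0$, put $\phi_{il}(s,\eta)=(s/B)^i(\eta/(R+B))^l$ and
\[
 \hat m_{il}=\avg{\phi_{il}(d_k,\,z_{k+1}-\hat b_Nd_k)\,T_k(\hat b_N)} .
\]
Assumption~\ref{asp:bound} gives a known bound $B'$ on $\|\chi_k\|$. Let
$\mathcal R$ be the set of $\R^{n_x}$-valued measures on $[-R,R]$ with
total variation at most $B'$. For $\rho\in\mathcal R$ and a probability
measure $\mu'$ on $[-B,B]$, define
\[
 m_{il}(b',\rho,\mu')=\iiint\phi_{il}(s,\xi+n)\,CM(\xi+b's)\,
 \rho(d\xi)\,\mu'(dn)\,\mu_d(ds).
\]
Expanding the polynomial $\phi_{il}$ shows that $m_{il}$ is jointly
continuous under weak-$*$ convergence of the measures.

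Write $\delta_\xi$ for the unit mass at $\xi$, and let
$\rho_N=\avg{\chi_k\delta_{\xi_k}}\in\mathcal R$. By \eqref{eq:T} and
Assumption~\ref{asp:noise}(iii),
\[
 E[\phi_{il}(d_k,z_{k+1}-bd_k)\,T_k(b)\mid\G_k]
 =m_{il}(b,\chi_k\delta_{\xi_k},\mu).
\]
The variables inside the expectation are bounded uniformly in $i$, $l$ and
$k$. Apply Lemma~\ref{lem:avg} with $L=3$ and $\delta=2^{-i-l}N^{-2}$, and
then the Borel--Cantelli lemma. Replacing $b$ by $\hat b_N$ costs at most
$K(1+l)|\hat b_N-b|$, which is controlled by \eqref{eq:bhat}. We conclude
that, w.p.\,1,
\begin{equation}
\label{eq:fit}
 \sum_{i,l}2^{-i-l}\,\big|\hat m_{il}-m_{il}(\hat b_N,\rho_N,\mu)\big|
 =O\big(\sqrt{\log N/N}\big).
\end{equation}
Let $\mathcal C_N$ be the set of laws $\mu'$ on $[-B,B]$ such that, for
some $\rho'\in\mathcal R$,
\[
 \sum_{i,l}2^{-i-l}\,\big|\hat m_{il}-m_{il}(\hat b_N,\rho',\mu')\big|
 \le N^{-1/3}.
\]
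This set is determined by the data. By \eqref{eq:fit}, w.p.\,1 it contains
$\mu$ for all large $N$.

\emph{Step 2: the moments determine the law.} Suppose that
$m_{il}(b,\rho,\mu)=m_{il}(b,\rho',\mu')$ for all $i$ and $l$, and that
$A\rho([-R,R])\ne0$. We claim that $\mu'=\mu$. Set
\[
 P_l(\xi)=\int(\xi+n)^l\mu(dn),\qquad Q_l(\xi)=\int(\xi+n)^l\mu'(dn),
 \qquad \sigma_l=P_l\rho-Q_l\rho',
\]
and let $F_l(t)=\int CM(\xi+t)\,\sigma_l(d\xi)$. Remove from the strip of
Condition~\ref{cond:pole} the finitely many segments $\zeta'+[-R,R]$, where
$\zeta'$ is a pole. What remains is a connected open set containing $\R$,
on which $F_l$ is holomorphic.

Equality of the moments says that $\int s^iF_l(bs)\mu_d(ds)=0$ for all $i$.
By the Weierstrass theorem, $F_l(bs)=0$ on the support of $\mu_d$. That
support has an accumulation point, so $F_l$ vanishes identically.

The function $CM(v)-A/(v-\zeta)$ is holomorphic near the line
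$\im v=\im\zeta$. Since $F_l=0$, the function
\[
 t\longmapsto\int\frac{A\,\sigma_l(d\xi)}{\xi+t-\zeta}
\]
extends holomorphically across $\zeta+[-R,R]$. It is then entire and tends
to zero at infinity, so it vanishes. Its expansion at infinity shows that
all moments of the complex measure $A\sigma_l$ vanish. Hence $A\sigma_l=0$.

The case $l=0$ gives $A\rho=A\rho'$, and so $(P_l-Q_l)A\rho=0$ for every
$l$. Suppose that the moments of $\mu$ and $\mu'$ agree below order $l$.
Then $P_l-Q_l$ is a constant, equal to the difference of their $l$th
moments. This constant is zero because $A\rho\ne0$. By induction all
moments agree, and $\mu'=\mu$.

\emph{Step 3: the sets shrink.} Fix a realization for which \eqref{eq:fit}
and Condition~\ref{cond:pole} hold and $\hat b_N\to b$. Take any
$\mu_N'\in\mathcal C_N$, with associated measures $\rho_N'$. Every
subsequence has a further subsequence along which $\rho_N$, $\rho_N'$ and
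$\mu_N'$ have weak-$*$ limits. These limits satisfy the hypotheses of
Step~2, so the limit of $\mu_N'$ is $\mu$. Hence the $W$-diameter of
$\mathcal C_N$ tends to zero.

\emph{Step 4: consistency.} Choose $\hat\mu_N\in\mathcal C_N$, let
$\epsilon_N=1/N+\operatorname{diam}\mathcal C_N$, and use
$q_N=q[\hat\mu_N,\epsilon_N]$. If $\mathcal C_N$ is empty, use $q_N=0$. By
\eqref{eq:plug}, w.p.\,1 we have $\Delta(q_N,\mu)\to0$, and $q_N$
eventually lies in $\mathcal Q=\{q:\lip q\le2\lip{q^*}\}$.

The set $\mathcal Q$ is compact in the supremum norm. On it, the estimate
$\hat\theta_N(q)$ and the defect $\Delta(q,\mu)$ are Lipschitz in $q$ for
that norm, uniformly in $N$. Apply \eqref{eq:main}, with $\delta=N^{-2}$,
at each point of a countable family of finer and finer finite nets of
$\mathcal Q$. This gives, w.p.\,1,
\[
 \limsup_{N\to\infty}\ \sup_{q\in\mathcal Q}
 \big(\|\hat\theta_N(q)-\bar\theta_N\|-K\Delta(q,\mu)\big)\le0 .
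\]
Taking $q=q_N$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:limits}}
\label{app:limits}

In these systems $x_{j,k}=M_j[(v_0,\dots,v_{k-1})]x_j^0$ is a known
function of the data.

(a) Let $\kappa\ne0$ satisfy $\sum_j\kappa_jC_jM_j[p]x_j^0=0$ for all $p$.
Adding a small multiple of $\kappa$ to $\bar\theta^{(1)}$ leaves the
right-hand side of \eqref{eq:v} unchanged along every trajectory.

(b) Let $v_k$ be the deterministic trajectory obtained with $e_k=0$. The
same trajectory results if $\bar\theta_0^{(2)}$ is increased by a small
$\epsilon>0$ and the disturbance is $e_k=c\epsilon v_k$.

(c) We use the two-point method \cite{tsybakov}. Let $be_k$ have density
$\varphi^2$, where $\varphi\ge0$ is even, smooth and compactly supported.
Compare $\bar\theta$ with the vector in which $\bar\theta_0^{(2)}$ is
increased by $\epsilon$. Given the past data and $d_k$, the two conditional
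laws of $z_{k+1}$ are translates of this density, at distance at most
$t_sB\epsilon$. Their Hellinger affinity is at least
$1-\frac12(t_sB\epsilon)^2\int(\varphi')^2$. Integrating one step at a
time, the affinity of the two records is at least $1-KN\epsilon^2$. For
$\epsilon=2\epsilon_0N^{-1/2}$ and small $\epsilon_0$, this exceeds $0.9$,
so the total variation distance is less than $1/2$. Any test between the
two vectors then errs with probability at least $1/4$ at one of them.
Applying this to the test that selects the value nearer to the estimate
proves the claim. \qed

\section{Kinetic functions}
\label{app:kinetics}

We use the kinetics given in \cite{bss}. Let $\psi(x)=x/(e^x-1)$, with
$\psi(0)=1$. This function is positive and analytic on $\R$, and its poles
are the nonzero multiples of $2\pi\mathrm i$. The sodium and potassium
gates have the following rates.
\[
\renewcommand{\arraystretch}{1.5}
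\begin{array}{llll}
\text{Library}&\text{Gate}&\alpha(v)&\beta(v)\\ \hline
\text{HH}&m_1&\psi(-(v+40)/10)&4\,e^{-(v+65)/18}\\
&h_1&0.07\,e^{-(v+65)/20}&1/(1+e^{-(v+35)/10})\\
&m_2&0.1\,\psi(-(v+55)/10)&0.125\,e^{-(v+65)/80}\\ \hline
\text{CS}&m_1&3.8\,\psi(-(v+29.7)/10)&15.2\,e^{-(v+54.7)/18}\\
&h_1&0.266\,e^{-(v+48)/20}&3.8/(1+e^{-(v+18)/10})\\
&m_2&0.19\,\psi(-(v+45.7)/10)&0.2375\,e^{-(v+55.7)/80}
\end{array}
\]
The other CS gates are specified by their activation functions and time
constants:
\begin{align*}
m_{\infty,3}&=\Big(\frac{0.0761\,e^{(v+94.22)/31.84}}
 {1+e^{(v+1.17)/28.93}}\Big)^{1/3},&
\tau_{m,3}&=0.3632+\frac{1.158}{1+e^{(v+55.96)/20.12}},\\
h_{\infty,3}&=\big(1+e^{(v+53.3)/14.54}\big)^{-4},&
\tau_{h,3}&=1.24+\frac{2.678}{1+e^{(v+50)/16.027}},\\
m_{\infty,4}&=\big(1+e^{-0.15(v+50)}\big)^{-1},&
\tau_{m,4}&=2.35 .
\end{align*}

\begin{thebibliography}{99}

\bibitem{azuma}
K.~Azuma. Weighted sums of certain dependent random variables.
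\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem{bss}
T.~B. Burghi, M.~Schoukens, and R.~Sepulchre. Feedback identification of
conductance-based models. arXiv:2002.09626, 2020.

\bibitem{bs}
T.~B. Burghi and R.~Sepulchre. Adaptive observers for biophysical neuronal
circuits. arXiv:2111.02176, 2021.

\bibitem{dst}
J.~Dedecker, A.~Samson, and M.-L. Taupin. Estimation in autoregressive
model with measurement error. arXiv:1105.1310, 2011.

\bibitem{ds}
S.~Ditlevsen and A.~Samson. Estimation in the partially observed stochastic
Morris--Lecar neuronal model with particle filter and stochastic
approximation methods. arXiv:1207.1865, 2012.

\bibitem{ehrenpreis}
L.~Ehrenpreis. Solution of some problems of division, IV.
\emph{American Journal of Mathematics}, 82:522--588, 1960.

\bibitem{goldwyn}
J.~H. Goldwyn and E.~Shea-Brown. The what and where of adding channel noise
to the Hodgkin--Huxley equations. \emph{PLoS Computational Biology},
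7(11):e1002247, 2011.

\bibitem{granichin}
O.~Granichin. Linear regression and filtering under nonstandard assumptions
(arbitrary noise). \emph{IEEE Transactions on Automatic Control}, 49(10),
2004.

\bibitem{hall}
P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its
Application}. Academic Press, 1980.

\bibitem{hh}
A.~L. Hodgkin and A.~F. Huxley. A quantitative description of membrane
current and its application to conduction and excitation in nerve.
\emph{The Journal of Physiology}, 117(4):500--544, 1952.

\bibitem{huys06}
Q.~J.~M. Huys, M.~B. Ahrens, and L.~Paninski. Efficient estimation of
detailed single-neuron models. \emph{Journal of Neurophysiology},
96(2):872--890, 2006.

\bibitem{huys09}
Q.~J.~M. Huys and L.~Paninski. Smoothing of, and parameter estimation from,
noisy biophysical recordings. \emph{PLoS Computational Biology},
5(5):e1000379, 2009.

\bibitem{keener}
J.~P. Keener. Invariant manifold reductions for Markovian ion channel
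dynamics. \emph{Journal of Mathematical Biology}, 58:447--457, 2009.

\bibitem{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz
inequality. \emph{The Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem{mls}
D.~F. McCaffrey, J.~R. Lockwood, and C.~M. Setodji. Inverse probability
weighting with error-prone covariates. \emph{Biometrika}, 100(3):671--680,
2013.

\bibitem{musavi}
N.~Musavi, Z.~Guo, G.~E. Dullerud, and Y.~Li. Finite sample identification
of analytic nonlinear systems. arXiv:2608.29908, 2026.

\bibitem{np}
A.~A. Nechaeva and S.~A. Plotnikov. FitzHugh--Nagumo model identification
using the output measurement. arXiv:2612.20591, 2026.

\bibitem{robins}
J.~M. Robins, M.~A. Hern\'an, and B.~Brumback. Marginal structural models
and causal inference in epidemiology. \emph{Epidemiology}, 11(5):550--560,
2000.

\bibitem{schennach}
S.~M. Schennach and Y.~Hu. Nonparametric identification and semiparametric
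estimation of classical measurement error models without side information.
\emph{Journal of the American Statistical Association}, 108:177--186, 2013.

\bibitem{sontag}
E.~D. Sontag. Realization theory of discrete-time nonlinear systems: Part
I, the bounded case. \emph{IEEE Transactions on Circuits and Systems},
26:342--356, 1979.

\bibitem{stefanski}
L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal
mean with application to measurement error models. \emph{Communications in
Statistics: Theory and Methods}, 18:4335--4358, 1989.

\bibitem{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer,
2009.

\end{thebibliography}

\end{document}
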